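# RÉNYI DIMENSION SPECTRA OF TYPICAL GRIDS FOR ORDERS BELOW −1

Claude

*Autonomous unpublished manuscript*

For orders $q<-1$, the Rényi dimension of a measure is computed from negative powers of cell masses, and it depends on how the grid meets the support. We ask what a typical grid gives. For every compactly supported probability measure on the line, the answer for a grid with random mesh and position is obtained from the non-grid functional of Frigyesi and Hössjer by rounding down an expected cell count.

We then consider self-similar measures on the line, generated by increasing maps whose basic intervals do not overlap and leave a gap. Their typical spectrum equals the Hentschel–Procaccia spectrum down to an explicit critical order, and is strictly larger and minimum uniform below it. For Cantor distributions with missing digits this holds for the unshifted grid too, outside a set of meshes of finite logarithmic measure. An analogous formula holds for Ahlfors regular measures of dimension less than one on the line and, when the grid is also randomly rotated, for those on strongly separated homothetic self-similar sets in $\mathbb R^p$. Finally, for two-map Cantor measures whose common contraction ratio lies outside a set of Hausdorff dimension zero, no sequence of grids gives the Hentschel–Procaccia dimension below the critical order.

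*Keywords and Phrases:* Rényi dimension; Hentschel–Procaccia dimension; Box counting; Negative moments; Random grids; Self-similar measures; Phase transition

## 1. INTRODUCTION

Let $\mu$ be a Borel probability measure on $\mathbb R^p$ with compact support $K$, and let $\Gamma_h$ be the partition of $\mathbb R^p$ into the cubes $h(i+(0,1]^p)$, $i\in\mathbb Z^p$. A *grid of mesh* $h$ is an image of $\Gamma_h$ under a rigid motion. We use the indexing of Frigyesi and Hössjer (2001), in which $q=-1$ corresponds to counting boxes. Throughout,
$$q<-1,\qquad a=-1-q>0 .$$
For a grid $\mathcal G$, put
$$S_a(\mathcal G)=\sum_{\gamma\in\mathcal G,\ \mu(\gamma)>0}\mu(\gamma)^{-a}.$$
Write $\mu_h(x)=\mu(x+[-h,h]^p)$, and let $\lambda$ be Lebesgue measure.

**Definition 1** The Rényi, Hentschel–Procaccia (HP) and non-grid dimensions of order $q$ are
$$d_\mu(q;\Gamma)=\lim_{h\to0}\frac{\log S_a(\Gamma_h)}{q\log h},\qquad d_\mu(q;\Psi)=\lim_{h\to0}\frac{\log\int\mu_h^q\,d\mu}{q\log h},$$
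$$d'_\mu(q;\Psi)=\lim_{h\to0}\frac{\log\big(h^{-p}\int_{\{\mu_h>0\}}\mu_h(x)^{1+q}dx\big)}{q\log h}.$$
Superscripts $+$ and $-$ denote upper and lower limits.

Frigyesi and Hössjer, who studied $d'_\mu$ in connection with kernel density estimation, show that the Rényi and HP dimensions agree at orders above $-1$ and can differ at lower orders. They find the HP dimension of the uniform Cantor measure, $s=\log2/\log3$, by using the meshes $3^{-n}$. These meshes are fitted to the measure. Other meshes produce cells that barely meet the support, and $d^+_\mu(q;\Gamma)=\infty$ (*cf.* Riedi, 1995).

Someone who lays a grid over an unknown measure uses neither the best mesh nor the worst. Does the Rényi quotient then converge, and to what? For the Cantor measure we will prove that, for almost every $h_0>0$ and with $h_n=h_03^{-n}$,
$$\lim_{n\to\infty}\frac{\log S_a(\Gamma_{h_n})}{q\log h_n}=\max\Big\{s,\ s(1+s)\frac{q+1}{q}\Big\}.\tag{1}$$
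Thus a typical grid gives the HP value down to $q=-1-1/s\approx-2.585$. Below that order it makes the Cantor measure look multifractal, with a spectrum that does not depend on $h_0$.

The harm done by nearly empty cells is well known, and earlier work has mostly aimed at removing it. Riedi (1995) enlarges the cells, Olsen (1995) uses balls centred in the support, and Germinet and Tcheremchantsev (2006) study the HP integral at negative orders. On the numerical side, Pastor-Satorras and Riedi (1996) and Alber and Peinke (1998) propose corrected algorithms, the latter also discussing spurious phase transitions. Thiem and Schreiber (2013) average over grid positions. Bayart (2012) finds the HP dimensions of a typical *measure*, in the sense of category. We know of no earlier determination of the uncorrected spectrum for a typical *grid*. The transition in (1) has the same form as freezing in the random energy model of Derrida (1981), although here the measure is deterministic and only one real parameter is random.

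Section 2 treats arbitrary compactly supported measures on the line. Explicit spectra are given for self-similar measures in Section 3 and for Ahlfors regular measures in Section 4. In Section 5 we ask whether well chosen grids can avoid the transition. All proofs are collected in Section 6.

## 2. THE RÉNYI DIMENSION OF A TYPICAL GRID

Given $h>0$, let $H$, $U$ and $O$ be independent, with $h/H$ uniform on $[1,2]$, $U$ uniform on $[0,1]^p$, and $O$ a uniformly distributed rotation (the identity if $p=1$). The random grid at scale $h$ is
$$\mathcal G_h=O(\Gamma_H+HU).$$

**Definition 2** (Typical Rényi dimension.) With $R_h=\log S_a(\mathcal G_h)/(q\log h)$ and limits taken as $h\to0$, put
$$\tilde d^+_\mu(q)=\inf\{d;\ P(R_h>d)\to0\},\qquad \tilde d^-_\mu(q)=\sup\{d;\ P(R_h<d)\to0\}.$$
When these agree, that is, when $R_h$ converges in probability to a constant, we write $\tilde d_\mu(q)$.

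A change of variables gives
$$E\,S_a(\Gamma_h+hU)=h^{-p}\int_{\{\mu_{h/2}>0\}}\mu_{h/2}(x)^{-a}dx.\tag{2}$$
So $d'_\mu$ describes the *mean* of the Rényi sum over grid positions. This mean may be dominated by cells that hardly ever occur, and we now remove them.

Let $p=1$. Call a set *$\varepsilon$-light* if its mass lies in $(0,\varepsilon]$, and put $d\sigma(\varepsilon)=a\varepsilon^{-a-1}d\varepsilon$ on $(0,\infty)$. If a grid $\mathcal G$ has $N(\varepsilon)$ cells that are $\varepsilon$-light, then
$$S_a(\mathcal G)=\int N\,d\sigma.\tag{3}$$
The expected number of such cells in $\Gamma_h+hU$ is
$$M_h(\varepsilon)=h^{-1}\lambda\{x;\ 0<\mu((x,x+h))\le\varepsilon\},$$
so (2) equals $\int M_h\,d\sigma$. Rounding the expected count down to an integer, we obtain the functional
$$T_a(h)=\int\lfloor M_h\rfloor\,d\sigma .$$
The function $M_h$ is bounded, non-decreasing and right continuous, with $M_h(0+)=0$ and $M_h(1)\ge1$. Hence $1\le T_a(h)<\infty$.

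**Theorem 1** (Arbitrary measures on the line.) *There is an absolute constant $C$ with the following property. For every compactly supported probability measure on $\mathbb R$ and all $a>0$, $h>0$ and $\kappa\ge2$,*
$$P\Big(\frac{T_a(\kappa h)}{3\kappa}\le S_a(\mathcal G_h)\le\kappa\,T_a(h/\kappa)\Big)\ge1-\frac C\kappa.\tag{4}$$
*Consequently*
$$\tilde d^+_\mu(q)=\limsup_{h\to0}\frac{\log T_a(h)}{q\log h},\qquad \tilde d^-_\mu(q)=\liminf_{h\to0}\frac{\log T_a(h)}{q\log h}.\tag{5}$$

No doubling or diametric regularity condition is needed, and $\mu$ may have atoms.

## 3. SELF-SIMILAR MEASURES ON THE LINE

**Definition 3** Let $J=[x_0,x_1]\subset[0,1]$ be a non-degenerate interval, and let $f_i(x)=r_ix+b_i$, $1\le i\le\ell$, where $\ell\ge2$ and $0<r_i<1$. Suppose that the intervals $f_i(J)\subset J$ have disjoint interiors and are numbered from left to right, with $f_1(x_0)=x_0$ and $f_\ell(x_1)=x_1$. Given positive weights $v_i$ with sum one, we call the probability measure satisfying $\mu=\sum v_i\,\mu\circ f_i^{-1}$ a *non-overlapping self-similar measure*. It *has gaps* if $\sum r_i<1$.

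Define $\beta(a)$ and $D(q)$ by
$$\sum_i v_i^{-a}r_i^{\beta(a)}=1,\qquad D(q)=\frac{\beta(a)}{1+a}.$$
The critical order is determined by the two outermost maps:
$$\alpha=\max\Big\{\frac{\log v_1}{\log r_1},\frac{\log v_\ell}{\log r_\ell}\Big\},\qquad a_c=\frac1\alpha,\qquad q_c=-1-a_c .$$

**Proposition 1** *For a non-overlapping self-similar measure, $d_\mu(q;\Psi)=D(q)$ for all $q<-1$, whereas*
$$d'_\mu(q;\Psi)=\begin{cases}D(q),&q_c<q<-1,\\ \infty,&q\le q_c.\end{cases}$$

The first assertion is classical (*cf.* Hentschel and Procaccia, 1983; Olsen, 1995). The second gives the non-grid dimension of the generalized Cantor distributions on the line, left undetermined in footnote 8 of Frigyesi and Hössjer (2001).

The typical dimension lies between these two. Put
$$D^*(q)=\begin{cases}D(q),&q_c\le q<-1,\\[1mm] \dfrac{q+1}{q}\,\dfrac{q_c}{q_c+1}\,D(q_c),&q<q_c.\end{cases}$$

**Theorem 2** (The typical spectrum.) *Let $\mu$ be a non-overlapping self-similar measure and $q<-1$. Then $\tilde d_\mu(q)$ exists. It equals $D^*(q)$ if $\mu$ has gaps, and $D(q)$ otherwise.*

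*Remark 1* For $q<q_c$ we have $(1+a)D^*(q)=a\beta(a_c)/a_c$. Since $\sum_i(v_i^{-a_c}r_i^{\beta(a_c)})^{a/a_c}<1$, this exceeds $\beta(a)$, so $D^*(q)>D(q)$. Moreover, $qD^*(q)/(q+1)$ is constant on this range. This is the case of equality in the inequality of Beck (1990), called *minimum uniform* scaling. It sets in exactly where $d'_\mu$ becomes infinite.

For Cantor distributions with missing digits we can dispense with the random shift and use the grids of Definition 1 themselves.

**Theorem 3** (The unshifted grid.) *Let $\mu$ be generated by the maps $f_i(x)=(x+d_i)/r$ and any positive weights, where $0\le d_1<\dots<d_\ell<r$ are integers and $2\le\ell<r$. There is a set $F\subset(0,1)$ with $\int_Fdh/h<\infty$ such that*
$$\lim_{h\to0,\ h\notin F}\frac{\log S_a(\Gamma_h)}{q\log h}=D^*(q)\qquad\text{for all }q<-1.$$
*In particular, given $b>1$, this is the limit along $h_0b^{-n}$ for almost every $h_0>0$.*

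*Example 1* (Uniform Cantor measure.) Here $D(q)=\alpha=s$, and Theorem 3 gives (1). As $q\to-\infty$ the typical dimension tends to $s(1+s)\approx1.029$, which exceeds the dimension of the line.

*Example 2* (A binomial measure.) Take $r_1=r_2=1/2$ and weights $(1/5,4/5)$, as in Example 12 of Frigyesi and Hössjer (2001). The non-grid dimension estimated there is infinite for $q\le-1-\log2/\log5\approx-1.43$. Since there are no gaps, a typical grid nevertheless gives the HP dimension for every $q<-1$.

## 4. AHLFORS REGULAR MEASURES

**Definition 4** Let $s>0$. The measure $\mu$ is *$s$-regular* if $\mu_h(z)/h^s$ is bounded away from zero and infinity for $z\in K$ and $0<h\le1$.

Such a measure has $d_\mu(q;\Psi)=s$. Let $D_s^*(q)$ denote the right-hand side of (1).

**Theorem 4** *Every $s$-regular measure on $\mathbb R^p$ satisfies*
$$s\le\tilde d^-_\mu(q)\le\tilde d^+_\mu(q)\le D^*_s(q),\qquad q<-1.$$
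*In particular, $\tilde d_\mu(q)=s$ for $-1-1/s\le q<-1$. Furthermore, $\tilde d_\mu(q)=D_s^*(q)$ for all $q<-1$ in each of the following cases:*

(i) *$p=1$ and $s<1$;*

(ii) *$p\ge2$, and $K$ is the disjoint union of finitely many sets $f_i(K)$, where $f_i(x)=r_ix+b_i$ with $0<r_i<1$ and $b_i\in\mathbb R^p$.*

*Example 3* (Cantor dust.) Let $\mu$ be the product of two uniform Cantor measures, each of dimension $s$. By (ii), its typical dimension is $D^*_{2s}(q)$. If the rotation $O$ is omitted, $S_a$ factorizes, and Theorem 2 gives the limit $2D^*_s(q)$. This is strictly smaller when $q<-1-1/(2s)$, so the rotation in (ii) is needed.

## 5. THE BEST SEQUENCE OF GRIDS

For the uniform Cantor measure, the triadic grids avoid the transition. One might expect every Cantor measure to have some sequence of grids that does so. This turns out to be exceptional.

In this section $\mu$ is generated by $f_1(x)=\rho x$ and $f_2(x)=\rho x+1-\rho$, where $0<\rho<1/2$, with positive weights $v_1,v_2$.

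**Theorem 5** (Failure of all grids.) *There is a set $\mathcal E$ of Hausdorff dimension zero such that, for $\rho\in(0,1/2)\setminus\mathcal E$ and all positive weights,*
$$\liminf_{h\to0}\ \inf_{x\in\mathbb R}\frac{\log S_a(\Gamma_h+x)}{q\log h}>d_\mu(q;\Psi)\qquad\text{for every }q<q_c.$$
*For these measures and $q<-1$, the equality $d^-_\mu(q;\Gamma)=d_\mu(q;\Psi)$ holds if and only if $q\ge q_c$.*

For comparison, Example 5 of Frigyesi and Hössjer (2001) separates the HP dimension from the *upper* Rényi dimension, using atoms placed at grid points.

Suitable grids do exist for certain algebraic ratios.

**Proposition 2** *Suppose $\theta=1/\rho>2$ is a Pisot or Salem number, that is, an algebraic integer whose other conjugates have modulus at most one. If its degree $n$ satisfies $\theta>2^{n-1}$, then there are shifted grids, with meshes tending to zero, along which the Rényi quotient converges to $d_\mu(q;\Psi)$ for every $q<-1$.*

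*Remark 2* We do not determine the value of the lower limit in Theorem 5, nor the exact set of ratios for which it equals $d_\mu(q;\Psi)$.

## 6. PROOFS

The letters $c$ and $C$ denote positive constants that do not depend on $h$ or on the grid. They are absolute in Lemma 2 and in the proof of Theorem 1. After that proof, $h$ is assumed small. We write $A\asymp B$ if $cB\le A\le CB$. A set is *$h$-separated* if its points are at Euclidean distance at least $h$ from each other.

The first lemma is a form of the large sieve inequality (*cf.* Montgomery, 1978).

**Lemma 1** *Let $\{z_i\}\subset\mathbb R^p$ be finite and $h$-separated, and let $E_i\subset\mathbb R/\mathbb Z$ be measurable. Let $\xi$ be a random vector with $|\xi|\le2/h$ and density at most $Bh^p$, and let $V$ be uniform on $[0,1]$ and independent of $\xi$. Then*
$$Y=\#\{i;\ \xi\cdot z_i-V\in E_i\}$$
*satisfies $EY=\sum\lambda(E_i)$ and $\operatorname{Var}Y\le C_pB\,EY$.*

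*Proof* Let $g_i$ be the indicator of $E_i$. The conditional mean of $Y$ given $\xi$ is $\sum\lambda(E_i)$, and Parseval's formula in $V$ gives
$$\operatorname{Var}Y=\sum_{k\ne0}E\Big|\sum_i\hat g_i(k)e^{2\pi\mathrm ik\xi\cdot z_i}\Big|^2.$$
Fix an integrable $\phi\ge0$, with $\phi\ge1$ on the ball of radius 2, whose Fourier transform vanishes outside the open unit ball. A finite sum of translates of $|\hat\psi|^2$ will do, with $\psi$ a suitable smooth function of small support. Bound the density of $\xi$ by $Bh^p\phi(h\xi)$ and expand the square. The off-diagonal terms vanish, because $|k||z_i-z_j|\ge h$. What remains is at most $B(\int\phi)\sum_i\sum_k|\hat g_i(k)|^2=B(\int\phi)EY$. ∎

The next lemma rests on shrinking an interval towards a point of the support. Frigyesi and Hössjer use the same motion, in the proof of their Theorem 5, to show that the non-grid functional is monotone. We also need that two centres per interval of length $h$ suffice.

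**Lemma 2** *Let $p=1$, $\varepsilon>0$ and $0<h'\le h$.*

(i) *$M_{h'}(\varepsilon)\ge M_h(\varepsilon)$.*

(ii) *If $\mathcal G_h$ has $N(\varepsilon)$ cells that are $\varepsilon$-light, then $P(N(\varepsilon)<M_h(\varepsilon)/2)\le C/M_h(\varepsilon)$.*

(iii) *Either $\mu((z-h',z+h'))\le\varepsilon$ for some $z\in K$, or $M_{h'}(\varepsilon)\ge\dfrac{h}{2h'}M_h(\varepsilon)$.*

*Proof* Let $A$ be the set of $x\notin h\mathbb Z$ for which $(x,x+h)$ is $\varepsilon$-light. Let $Z$ consist of the smallest and largest points of all non-empty sets $K\cap[jh,(j+1)h]$, $j\in\mathbb Z$.

If $x\in A$, then $(x,x+h)$ contains a point of some $K\cap[jh,(j+1)h]$. It then contains the smallest point of that set if $x<jh$, and the largest if $x>jh$. So the first point $z(x)$ of $Z$ strictly to the right of $x$ belongs to $(x,x+h)$. For $0<t\le1$, put
$$\varphi_t(x)=tx+(1-t)z(x),\qquad x\in A.$$
The interval $(\varphi_t(x),\varphi_t(x)+th)$ lies in $(x,x+h)$ and contains $z(x)\in K$, so it is $\varepsilon$-light. Since $z(\cdot)$ is non-decreasing and takes finitely many values, $\varphi_t$ is injective and $\lambda(\varphi_t(A))=t\lambda(A)$. Taking $t=h'/h$ proves (i).

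For $z\in Z$, put $E_z=\{(z-x)/h;\ x\in A,\ z(x)=z\}\subset(0,1)$. Then $\sum_z\lambda(E_z)=M_h(\varepsilon)$. If $z/H-U\in E_z$ modulo one, the cell containing $z$ has left endpoint $\varphi_{H/h}(x)$ for some $x\in A$ with $z(x)=z$. Almost surely no grid point is an atom, and then this cell is $\varepsilon$-light. By injectivity, different $z$ give different cells. Thus, almost surely,
$$N(\varepsilon)\ge Y:=\#\{z\in Z;\ z/H-U\in E_z \bmod 1\}.$$
Splitting by the parity of $j$ and by smallest or largest point, we partition $Z$ into four $h$-separated sets. Lemma 1, with $\xi=1/H$, gives $EY=M_h(\varepsilon)$ and $\operatorname{Var}Y\le CM_h(\varepsilon)$. Chebyshev's inequality proves (ii).

Suppose that the first alternative in (iii) fails, and let $x\in A$. Every point of $K\cap(x,x+h)$ is then at distance less than $h'$ from an endpoint of this interval. Hence $(x,x+h')$ or $(x+h-h',x+h)$ is $\varepsilon$-light. This gives $hM_h(\varepsilon)\le2h'M_{h'}(\varepsilon)$. ∎

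*Proof of Theorem 1* We begin with the upper bound. Put $h'=h/\kappa\le H$, and let $\varepsilon_1$ be the least $\varepsilon$ with $M_{h'}(\varepsilon)\ge1$. For $\varepsilon<\varepsilon_1$, the first alternative of Lemma 2(iii) is impossible, since it implies $M_{h'}(\varepsilon)\ge1$. Applying that part of the lemma to $h'\le H$, we get $M_H(\varepsilon)\le2h'/H\le4/\kappa$. So, with probability at least $1-4/\kappa$, no cell has mass in $(0,\varepsilon_1)$. On this event $S_a(\mathcal G_h)=\int_{\varepsilon_1}^\infty N\,d\sigma$, by (3). Lemma 2(i) gives
$$E\int_{\varepsilon_1}^\infty N\,d\sigma\le\int_{\varepsilon_1}^\infty M_{h'}\,d\sigma\le2T_a(h').$$
By Markov's inequality, the upper bound in (4) fails with probability at most $6/\kappa$.

For the lower bound, let $\varepsilon_2$ be the least $\varepsilon$ with $M_{\kappa h}(\varepsilon)\ge1$. Then
$$T_a(\kappa h)\le\kappa\varepsilon_2^{-a}+I,\qquad I=\int_{\{M_{\kappa h}\ge\kappa\}}M_{\kappa h}\,d\sigma<\infty.\tag{6}$$
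Apply Lemma 2(iii) to $h\le\kappa h$ and $\varepsilon_2$. Under the first alternative, the cell of $\mathcal G_h$ containing $z$ is almost surely $\varepsilon_2$-light. Under the second, $M_h(\varepsilon_2)\ge\kappa/2$, and by Lemma 2(ii) some cell is $\varepsilon_2$-light with probability at least $1-C/\kappa$. In either case $S_a(\mathcal G_h)\ge\varepsilon_2^{-a}$ with at least this probability.

Next, if $M_{\kappa h}(\varepsilon)\ge\kappa$, then Lemma 2(i) and (ii) give
$$P\big(N(\varepsilon)<M_{\kappa h}(\varepsilon)/2\big)\le C/\kappa.$$
By Fubini's theorem and Markov's inequality, with probability at least $1-2C/\kappa$ the values of $\varepsilon$ for which this event occurs contribute at most half of $I$. In that case $S_a(\mathcal G_h)\ge I/4$. Now (6) yields $T_a(\kappa h)\le(\kappa+4)S_a(\mathcal G_h)\le3\kappa S_a(\mathcal G_h)$, which proves (4).

Finally, take $\kappa=\log(1/h)$ and write $\tau(h)=\log T_a(h)/(q\log h)\geq 0$. With probability tending to one,
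$$(1-o(1))\,\tau(\kappa h)-o(1)\le R_h\le(1+o(1))\,\tau(h/\kappa)+o(1).$$
Both $\kappa h$ and $h/\kappa$ are continuous in $h$ and tend to zero. Hence both bounds have the same upper and lower limits as $\tau$, and (5) follows. ∎

We turn to self-similar measures. For a word $w=w_1\cdots w_m$, put $f_w=f_{w_1}\circ\dots\circ f_{w_m}$ and $J_w=f_w(J)$, and let $r_w$ and $v_w$ be the corresponding products. For $0<t<1$, let $\mathcal W(t)$ be the set of words with $r_w\le t$ all of whose proper prefixes have ratio greater than $t$.

The measure $\mu$ has no atoms, and its restriction to $J_w$ is $v_w\,\mu\circ f_w^{-1}$. Since $r_w\asymp t$ on $\mathcal W(t)$ and $\sum_{\mathcal W(t)}v_w^{-a}r_w^{\beta(a)}=1$,
$$\sum_{w\in\mathcal W(t)}v_w^{-a}\asymp t^{-\beta(a)}.\tag{7}$$
Considering the words $11\cdots1$ and $\ell\ell\cdots\ell$, we also see that, for $0<t\le\lambda(J)$,
$$\mu([x_0,x_0+t])\asymp t^{\log v_1/\log r_1},\qquad \mu([x_1-t,x_1])\asymp t^{\log v_\ell/\log r_\ell}.\tag{8}$$

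For a grid of mesh $H$ on the line, let $H\delta^+(z)$ and $H\delta^-(z)$ be the distances from $z$ to the nearest grid points strictly to its right and left. Thus $0<\delta^\pm\le1$.

**Lemma 3** *Let $\mu$ be a non-overlapping self-similar measure. There is a constant $L$ such that the following holds for every grid $\mathcal G$ of mesh $H\in[h/2,h]$. First,*
$$ch^{-\beta(a)}\le S_a(\mathcal G)\le C\sum_{w\in\mathcal W(h/4)}v_w^{-a}\big(\delta^+(f_wx_0)^{-a\alpha}+\delta^-(f_wx_1)^{-a\alpha}\big).\tag{9}$$
*Second, if $\mu$ has gaps, there are a sign $\pm$ and an endpoint $z_*$ of one of the intervals $f_i(J)$, both depending only on $\mu$, with the following property. The points $z_w=f_w(z_*)$, $w\in\mathcal W(Lh)$, are positive and $h$-separated, and there are distinct cells $\gamma_w\in\mathcal G$ with*
$$\mu(\gamma_w)\asymp v_w\delta_w^\alpha,\qquad\delta_w=\delta^\pm(z_w).\tag{10}$$

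*Proof* The interval $J_{1\ell}$ lies in the interior of $J$. So, for $L$ large and $w\in\mathcal W(Lh)$, the closed $h$-neighbourhood of $J_{w1\ell}$ lies in $J_w$. Hence $J_w$ contains a cell of mass in $(0,v_w]$, and (7) gives the lower bound in (9).

Every cell of positive mass overlaps some $J_w$, $w\in\mathcal W(h/4)$, in a non-degenerate interval. As $\lambda(J_w)<H$, the overlap is, up to endpoints, either an initial segment of $J_w$ of length $\min\{\lambda(J_w),H\delta^+(f_wx_0)\}$ or a final segment of length $H\delta^-(f_wx_1)$. By (8), its mass is at least $cv_w\delta^+(f_wx_0)^\alpha$ or $cv_w\delta^-(f_wx_1)^\alpha$, respectively. Each word accounts for at most one cell of each kind. This gives the upper bound.

Now suppose that $J_j$ and $J_{j+1}$ are separated by a gap, and that $\alpha=\log v_1/\log r_1$. Take $z_*=f_{j+1}(x_0)$ and the sign $+$. Increase $L$ so that, for $w\in\mathcal W(Lh)$, the images under $f_w$ of the gap and of $J_{j+1}$ are both longer than $h$. Then $[z_w-h,z_w+h]\subset J_w$, which gives positivity and separation. Let $\gamma_w$ be the cell with right endpoint $z_w+H\delta_w$. It lies in $J_w$, and its part to the left of $z_w$ has no mass. Hence
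$$\mu(\gamma_w)=v_wv_{j+1}\,\mu\big([x_0,\ x_0+H\delta_w/(r_wr_{j+1})]\big),$$
and (8) gives (10). If instead $\alpha=\log v_\ell/\log r_\ell$, use $z_*=f_j(x_1)$ and the sign $-$. ∎

*Proof of Proposition 1* We have $\mu_h\ge v_w$ on $J_w$ for $w\in\mathcal W(h)$, and $\mu_h\le v_w$ on $J_{w1\ell}$ for $w\in\mathcal W(Lh)$. By (7), $\int\mu_h^q\,d\mu\asymp h^{-\beta(a)}$, so $d_\mu(q;\Psi)=D(q)$.

Under a uniform shift, each $\delta^\pm(z)$ is uniform on $(0,1]$. If $a\alpha<1$, then (7) and (9) show that (2) is of order $h^{-\beta(a)}$. If $a\alpha\ge1$, then by (8) the intervals that just reach one of the ends of $J$ contribute at least a constant multiple of $\int_0^ht^{-a\alpha}dt=\infty$ to the integral in (2). ∎

*Proof of Theorem 2* Let $0<a'\le a$ with $a'<a_c$. By (7) and (9),
$$E\,S_{a'}(\mathcal G_h)\le Ch^{-\beta(a')}.\tag{11}$$
Since $S_a\le S_{a'}^{a/a'}$, Markov's inequality gives, for every $\eta>0$,
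$$P\big(S_a(\mathcal G_h)>h^{-(\beta(a')+\eta)a/a'}\big)\le Ch^\eta.\tag{12}$$
Take $a'=a$ if $a<a_c$, and let $a'$ increase to $a_c$ otherwise. This proves $\tilde d^+_\mu(q)\le D^*(q)$. By (9), $\tilde d^-_\mu(q)\ge D(q)$. So only the case $a>a_c$ remains.

Suppose that $\mu$ has gaps. For $w\in\mathcal W(Lh)$, put
$$t_w=v_w^{-a_c}h^{\beta(a_c)-\eta}.$$
The number $v_w^{-a_c}r_w^{\beta(a_c)}$ is a product of at least $c\log(1/h)$ factors, all bounded by a constant less than one. For all sufficiently small $\eta>0$ we therefore have, using (7),
$$h^{\beta(a_c)}\le t_w\le1,\qquad \bar Y:=\sum_wt_w\asymp h^{-\eta}.\tag{13}$$
Let $Y=\#\{w;\ \delta_w\le t_w\}$. The condition $\delta_w\le t_w$ says that $z_w/H-U$ lies in a fixed arc of length $t_w$. By Lemma 1, $P(Y=0)\le C/\bar Y\le Ch^\eta$. If $Y\ge1$, then (10) provides a cell of positive mass at most $Cv_wt_w^\alpha=Ch^{(\beta(a_c)-\eta)/a_c}$. Hence
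$$S_a\ge ch^{-(\beta(a_c)-\eta)a/a_c}.\tag{14}$$
Letting $\eta\to0$ proves $\tilde d^-_\mu(q)\ge D^*(q)$.

If there are no gaps, the intervals $J_w$, $w\in\mathcal W(h/4)$, tile $J$. Every cell inside $J$ then contains one of them, up to endpoints, so these cells contribute at most $Ch^{-\beta(a)}$. By the proof of (9), the at most two other cells of positive mass contribute at most $Ch^{-\beta(a)}(\delta^+(x_0)^{-a\alpha}+\delta^-(x_1)^{-a\alpha})$. Thus $h^{\beta(a)}S_a(\mathcal G_h)$ is bounded in probability, and $\tilde d_\mu(q)=D(q)$. ∎

*Proof of Theorem 3* The measure satisfies Definition 3 with $J=[d_1/(r-1),d_\ell/(r-1)]$, and it has gaps. We repeat the preceding proof for the grid $\Gamma_H$, which has a random mesh but no shift.

Each endpoint $z$ occurring in (9) is either zero or at least $ch$. In the first case $\delta^\pm(z)=1$. In the second, $z/H$ is uniform on an interval of length at least $c$, so it has a bounded density modulo one. Therefore (11) and (12) hold for $\Gamma_H$. This step applies to every measure in Definition 3.

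For the lower bound when $a>a_c$, we replace Lemma 1 by a divisor estimate, as is customary in metric number theory (*cf.* Harman, 1998). The words in $\mathcal W(Lh)$ have a common length $m$. With $Q=(r-1)r^{m+1}\asymp1/h$, we have $z_w=n_w/Q$ for distinct integers $1\le n_w\le Q$. Thus
$$Y=\sum_wg_w(n_wy),\qquad y=\frac1{QH},$$
where $g_w$ is the indicator of an arc of length $t_w$. The variable $y$ is uniform on an interval of length $\asymp1$, so it has a bounded density modulo one.

For $k\neq0$ we have $|\hat g_w(k)|\le\min(t_w,1/|k|)$. For any $0<\zeta<1$, an integer $n\ne0$ has at most $C_\zeta|n|^\zeta$ divisors. Parseval's formula, the Cauchy–Schwarz inequality and (13) give
$$\begin{aligned}E(Y-\bar Y)^2&\le C\sum_{n\ne0}\Big|\sum_{w;\ n_w\mid n}\hat g_w(n/n_w)\Big|^2\le C\sum_w\sum_{k\ne0}(Q|k|)^\zeta\min(t_w,1/|k|)^2\\&\le CQ^\zeta\sum_wt_w^{1-\zeta}\le Ch^{-\zeta(1+\beta(a_c))}\bar Y.\end{aligned}$$
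Choosing $\zeta$ small, we get $P(Y=0)\le Ch^{\eta/2}$. Outside this event (14) holds.

So, for each $q<-1$ and $\varepsilon>0$, the Rényi quotient of $\Gamma_H$ differs from $D^*(q)$ by more than $\varepsilon$ with probability $O(h^c)$. The law of $H$ is comparable to the logarithmic measure $dH/H$ on $[h/2,h]$. Summing over $h=2^{-k}$, we find that the meshes with such a deviation form a set of finite logarithmic measure.

List these sets, for rational $q$ and $\varepsilon$, as $F_1,F_2,\dots$ Choose $h_j>0$ so that $F_j\cap(0,h_j)$ has logarithmic measure at most $2^{-j}$, and let $F$ be the union of these intersections. The stated limit holds for rational $q$. It extends to all $q<-1$, because $S_a$ is non-decreasing in $a$ and $D^*$ is continuous. Finally,
$$\int_1^b\#\{n\ge1;\ h_0b^{-n}\in F\}\,\frac{dh_0}{h_0}=\int_F\frac{dh}h<\infty,$$
so almost every sequence $h_0b^{-n}$ eventually avoids $F$. ∎

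*Proof of Theorem 4* Every cell has mass at most $Ch^s$. Therefore $S_a=\sum\mu(\gamma)\mu(\gamma)^{-1-a}\ge ch^{-s(1+a)}$, and $\tilde d^-_\mu(q)\ge s$.

For the upper bound, condition on $O$ and $H$, and use coordinates parallel to the grid. The regularity constants can be taken independent of $O$. The volume $V(t)=\lambda(K+(-t,t)^p)$ satisfies $V(t)\le Ct^{p-s}$ for small $t$, and also the Kneser type inequality
$$V(ut)\ge u^pV(t),\qquad0<u\le1.\tag{15}$$
Indeed, for bounded $A\subset\mathbb R$, each component of $A+(-ut,ut)$ has length at least $2ut$. Extending it by $(1-u)t$ at both ends multiplies its length by at most $1/u$. Applying this to one coordinate at a time gives (15), by Fubini's theorem.

Put $t=H/2$, and let $\Delta(x)$ be the distance from $x$ to $K$ in the maximum norm. The cube $x+(-t,t)^p$ has positive mass exactly when $\Delta(x)<t$, and then its mass is at least $c(t-\Delta(x))^s$. By (15), for $0<\delta\le1$,
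$$\lambda\{x;\ 0<t-\Delta(x)\le\delta t\}=V(t)-V((1-\delta)t)\le p\delta V(t).$$
Hence (2) gives $E\,S_{a'}(\mathcal G_h)\le Ch^{-s(1+a')}$ whenever $0<a'<1/s$. Arguing as in (12), with $\beta(a')=s(1+a')$ and $a_c=1/s$, we obtain $\tilde d^+_\mu(q)\le D^*_s(q)$.

To prove equality, fix $0<\eta<s$ and put $\delta=h^{s-\eta}$. It suffices to find, with probability tending to one, a cell of positive mass at most $C(\delta h)^s$. Such a cell gives $S_a\ge ch^{-as(1+s-\eta)}$.

In case (i), let $x\in K$ and let $L$ be a positive integer. If all the intervals $(x+jh,x+(j+1)h]$, $0\le j<L$, meet $K$, then regularity gives $cLh^s\le C(Lh)^s$, with constants independent of $L$. Since $s<1$, we can fix $L$ for which this is impossible. Then $[x,x+Lh]$ contains a point $z\in K$ with $K\cap(z,z+h]=\emptyset$. Letting $x$ range over a maximal $(L+1)h$-separated subset of $K$, we obtain at least $ch^{-s}$ such points, and they are $h$-separated. By Lemma 1, with probability $1-O(h^\eta)$ one of them has $z/H-U\in(0,\delta)$ modulo one. Its cell has positive mass, which is at most $\mu([z-\delta H,z])\le C(\delta h)^s$.

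In case (ii), the convex hull of $K$ is the convex hull of the fixed points of the $f_i$. It is thus a polytope with vertices in $K$. Let $e$ be the first axis of the grid, which is uniform on the sphere. For a vertex $x$ and $\zeta>0$, consider the event
$$A_{x,\zeta}=\{e\cdot(x-y)\ge\zeta|x-y|\text{ for all }y\in K\}.$$
Almost surely $y\mapsto e\cdot y$ has a unique maximizing vertex $x$. For small $\zeta$ the inequality then holds at all vertices $y$, and hence on $K$ by convexity. So $P(\bigcup_xA_{x,\zeta})\to1$ as $\zeta\to0$, and we may condition on one event $A_{x,\zeta}$ of positive probability. Conditionally, $\xi=e/H$ has density at most $Bh^p$, with $B$ independent of $h$.

Choose $L$ so that the sets $f_w(K)$, $w\in\mathcal W(Lh)$, are more than $\sqrt p\,h$ apart. There are at least $ch^{-s}$ of them, since each has mass at most $Ch^s$. Put $z_w=f_w(x)$. By Lemma 1, with conditional probability $1-O(h^\eta)$ some $w$ has $\xi\cdot z_w-U_1\in(0,\delta)$ modulo one. The cell containing $z_w$ then meets $K$ only in $f_w(K)$, and it lies in $\{y;\ e\cdot(z_w-y)<\delta H\}$. Since $f_w$ is a homothety, the cell meets $K$ only within distance $\delta H/\zeta$ of $z_w$. Almost surely $z_w$ is an interior point of the cell. Its mass is therefore positive and at most $C(\delta h)^s$. ∎

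*Proof of Theorem 5* We use the Erdős–Kahane theorem in the form of Shmerkin (2014), Proposition 2.3. It provides a set $\mathcal E$ of Hausdorff dimension zero such that, for $\rho\notin\mathcal E$, every self-similar measure $\omega$ generated by two distinct maps $\rho x+b_i$ and positive weights satisfies $|\hat\omega(\xi)|\le C|\xi|^{-c}$ for some $c,C>0$.

Apply Lemma 3 with $H=h$. Here $\mathcal W(Lh)=\{1,2\}^m$, where $\rho^m\asymp h$, and
$$z_w=(1-\rho)\sum_{j=0}^{m-1}(w_{j+1}-1)\rho^j+\rho^mz_*.$$
Put $u_i=v_i^{-a}\rho^{\beta(a)}$, so that $u_1+u_2=1$. Let $\nu$ be the law of $z_w/h$ modulo one when $w$ has probability $u_w=u_{w_1}\cdots u_{w_m}$. For an integer $k\ge1$, write $\chi_j=\sin^2(\pi k(1-\rho)\rho^j/h)$. Then
$$|\hat\nu(k)|^2=\prod_{j<m}(1-4u_1u_2\chi_j)\le\exp\Big(-4u_1u_2\sum_{j<m}\chi_j\Big).\tag{16}$$
Let $\omega$ be generated by $f_1,f_2$ with weights $(1/3,2/3)$. Since $1-8\chi/9\ge9^{-\chi}$ for $0\le\chi\le1$,
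$$9^{-\sum_{j\ge0}\chi_j}\le\prod_{j\ge0}(1-8\chi_j/9)=|\hat\omega(k/h)|^2\le Ch^{2c}.$$
On the other hand,
$$\sum_{j\ge m}\chi_j\le\sum_{i\ge0}\min(1,Ck^2\rho^{2i})\le C(1+\log k).$$
So there is $c_1>0$ such that $\sum_{j<m}\chi_j\ge c_1\log(1/h)$ for $1\le k\le h^{-c_1}$. By (16), $|\hat\nu(k)|\le h^{c_2}$ in this range, for some $c_2>0$.

The Erdős–Turán inequality states that, for every arc $I$ and every $n\ge1$,
$$|\nu(I)-\lambda(I)|\le C\Big(\frac1n+\sum_{k=1}^n\frac{|\hat\nu(k)|}k\Big).$$
Consequently there is $c_3>0$ such that every arc of length $t=h^{c_3}$ has $\nu$-mass at least $t/2$. Whatever the shift of the grid, the words with $\delta_w\le t$ therefore have total probability at least $t/2$. By (10),
$$S_a(\Gamma_h+x)\ge ct^{-a\alpha}\sum_{w;\ \delta_w\le t}v_w^{-a}\ge ch^{-\beta(a)}t^{1-a\alpha}=ch^{-\beta(a)-c_3(a\alpha-1)},$$
uniformly in $x$. Since $a\alpha>1$ for $q<q_c$, the first assertion follows.

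For $q_c\le q<-1$, the lower bound in (9) gives $d^-_\mu(q;\Gamma)\ge D(q)$. The reverse inequality follows from (12), which was shown to hold for $\Gamma_H$ in the proof of Theorem 3. ∎

*Proof of Proposition 2* The use of Minkowski's theorem here is borrowed from the theory of sets of uniqueness (*cf.* Salem, 1963). Put $s=\log2/\log\theta$, so that $s(n-1)<1$. Fix $B$ with $B(1-s(n-1))>1$, and let $t=k^{-B}$ for a large integer $k$.

Apply Minkowski's theorem to the lattice $\mathbb Z[\theta]$ in its canonical embedding. It gives a non-zero $y\in\mathbb Z[\theta]$ with $|y|\le Ct^{1-n}$ whose other $n-1$ embeddings have modulus at most $t$. The norm of $y$ is a non-zero integer, so after a change of sign $y\ge1$. Put $h=(1-\rho)\rho^k/y$. Then $\mathcal W(h/4)=\{1,2\}^m$, where $m>k$ and $2^{m-k}\asymp y^s$, and
$$\frac{f_w(0)}h=\sum_{j=0}^{m-1}(w_{j+1}-1)\,y\theta^{k-j},\qquad\frac{f_w(1)}h=\frac{f_w(0)}h+\frac{\rho^m}h.$$

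For $j\le k$, the number $y\theta^{k-j}$ is within $nt$ of its trace, which is an integer. Modulo one, all the displayed points therefore lie within $(k+1)nt$ of a set of at most $2^{m-k}\le Ct^{-s(n-1)}$ points. The union of their $t$-neighbourhoods has length at most $Ckt^{1-s(n-1)}$, which tends to zero. Hence the grid can be shifted so that every $\delta^\pm$ in (9) is at least $t$. For this grid and every $a>0$,
$$ch^{-\beta(a)}\le S_a\le Ck^{Ba\alpha}h^{-\beta(a)}.$$
Since $h\le\rho^k$, we have $\log k=o(\log(1/h))$, and the result follows. ∎
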